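# Stackelberg Batch Policy Learning with Unknown Model Error: The Exact Regret Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch reinforcement learning (RL) learns a policy from logged transitions, often through a game between the policy and a pessimistic critic. The regret depends on two unknown quantities: the coverage coefficient $C$ of the comparator and the model error $\epsilon$ of the critic class. Zhou and Qu (2023) ask whether the penalty in their Stackelberg learner can be selected automatically according to the model error. We determine, with exact constants, all regret bounds in $(C,\epsilon)$ that can be attained uniformly in the number of states. When both quantities are known, the optimal regret is $(C+1)\epsilon$. Otherwise, a learner that returns one policy from its class must in effect commit to a nondecreasing curve in the $(C,\epsilon)$-plane. It then pays, in addition, the area between that curve and the true point. A fixed penalty attains this bound, so no data-driven tuning rule has a better guarantee. A lottery between two policies reduces the area to its largest inscribed rectangle, and this is optimal among lotteries. Both algorithms have an $O(n^{-1/2})$ statistical remainder and need no Bellman closedness. As consequences, we obtain the price of adaptation in closed form, and we show that the model-error term of Zhou and Qu cannot be improved, even when the comparator is the behavior policy.

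## 1 Introduction

Batch RL is used when new interactions are costly or unsafe. Logged data rarely cover every policy, so the usual goal is to compete with those that are covered. Pessimistic algorithms pursue this goal by evaluating each policy with the least favorable critic that fits the data. A penalty parameter decides how good the fit must be. A weak penalty undervalues good policies that are thinly covered. A strong penalty can discard the only nearly correct critic when the class is misspecified.

Zhou and Qu (2023) formulate pessimism as a leader–follower game with a kernel-weighted Bellman error. Omitting logarithms and class complexity, their Theorem 5.4 states the regret bound

$$
C\,n^{-1/3}+\sqrt{(\mathcal C^\tau_\infty+1)\,\varepsilon_{\mathcal Q}}. \tag{1}
$$

Here $C$ measures the coverage of the comparator, $\mathcal C^\tau_\infty$ bounds the whole weight class, and $\varepsilon_{\mathcal Q}=\epsilon^2$ is a mean squared model error. The first term adapts to the comparator, but the second does not. Their conclusion asks for an offline rule that selects the penalty according to the model error. This leads to the following question.

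*Which regret guarantees can one learner attain when it knows neither the coverage of the comparator nor the error of its model?*

Our contributions are as follows. First, we characterize the guarantees of learners that return a member of the policy class. These include all rules for selecting a hyperparameter. Every such guarantee is matched by a game whose convex penalty is fixed before the data are seen. The lower bound realizes any cycle of coverage and error levels as a family of indistinguishable Markov decision processes (MDPs).

Second, we show that mixing gives strictly better guarantees, and we characterize these as well. The optimal rule mixes the solutions of two games. Compared with a quadratic penalty, it halves the excess over the optimally tuned regret.

Third, we compute the cost of adaptation. Suppose that $C+1$ and $\epsilon$ are known only up to factors $a$ and $b$. The best ratio to the tuned regret is exactly

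$$
\frac{1+ab}{a+b}\quad\text{for one policy},\qquad
\Big(\frac{1+\sqrt{ab}}{\sqrt a+\sqrt b}\Big)^2\quad\text{for a lottery}.
$$

Both are of order $\min\{a,b\}$. We also show that $\mathcal C^\tau_\infty$ in (1) cannot be replaced by any function of the comparator's own coverage.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the algorithms, Section 5 states the results, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related Works

Bellman-consistent pessimism (Xie et al., 2021) adapts to coverage, with a threshold set from the approximation error. Weighted average Bellman errors remove the need for Bellman closedness (Jiang and Huang, 2020) and give root-$n$ rates for a prescribed weight class (Zhu et al., 2023). Our game at a fixed weight radius follows these two works, and we do not claim the root-$n$ rate as new. Penalizing the weights is also an established idea (Nachum et al., 2019; Zhan et al., 2022).

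Several works study how distribution shift amplifies model error. Amortila et al. (2023) find optimal approximation factors for linear off-policy evaluation. Amortila et al. (2024) avoid amplification when the error is bounded uniformly, whereas the error in (1) is a mean square. In a one-step problem, Huang et al. (2025) prove a lower bound of order $C\epsilon$ and match it with tuned $\chi^2$ regularization.

The closest impossibility result is due to Lee et al. (2022). They show that model selection in batch linear contextual bandits cannot optimally balance approximation error, complexity and coverage at once. Our results go further by identifying the entire set of attainable guarantees, including its constants, and by separating selection from mixing. The formulation is in the spirit of Pareto regret frontiers (Lattimore, 2015) and the price of adaptivity (Carmon and Hinder, 2024).

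Our proofs borrow two ideas. Hiding a planted subset in a large state space comes from Foster et al. (2022); see also Jia et al. (2024). Building a convex potential from cycle inequalities comes from Rockafellar (1966). In the language of convex analysis, our rectangle bound is a Fitzpatrick function (Fitzpatrick, 1988), whose minimality properties were studied by Martínez-Legaz and Svaiter (2008). We prove the one-dimensional facts that we need directly.

## 3 Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,P,\gamma,r,s^0)$ with rewards in $[0,\bar R]$, and let $V=\bar R/(1-\gamma)$. A policy $\pi$ has normalized discounted occupancy $d_\pi$ and normalized return $\bar J(\pi)=\mathbb E_{d_\pi}[r]$. As in Zhou and Qu, regret is measured by

$$
\operatorname{Gap}(\pi,\hat\pi)=\bar J(\pi)-\bar J(\hat\pi).
$$

The data are $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$. We write $\|\cdot\|_\rho$ for the $L_2(\rho)$ norm, and $\mathbb E_n$ and $\|\cdot\|_n$ for the empirical mean and $L_2$ norm.

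The learner is given a finite policy class $\Pi$, a finite class $\mathcal Q$ of critics with values in $[0,V]$, and a weight class $\Omega$. The weight class is the ball of radius $B\ge1$ in a separable reproducing kernel Hilbert space whose kernel is bounded by one. Thus $|\tau|\le B$ for $\tau\in\Omega$, and $B$ plays the role of $\mathcal C_\infty^\tau$. A *problem* consists of the MDP, the distribution $\mu$ and these classes.

Let $\Delta_q^\pi=r+\gamma q(s',\pi)-q(s,a)$, where $q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}q(s,a)$. Then $|\Delta^\pi_q|\le V$, and its conditional mean given $(s,a)$ is the Bellman residual $\mathcal B^\pi q-q$. Telescoping gives

$$
\bar J(\pi)-(1-\gamma)q(s^0,\pi)=\mathbb E_{d_\pi}[\mathcal B^\pi q-q]. \tag{2}
$$

**Definition 3.1 (Model error).** Let

$$
\epsilon_{\rm all}=\max_{\pi\in\Pi}\ \min_{q\in\mathcal Q}\ \max_{\rho\in\{\mu\}\cup\{d_{\pi'}:\,\pi'\in\Pi\}}\|\mathcal B^\pi q-q\|_\rho .
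$$

Define $\epsilon_{\rm own}\le\epsilon_{\rm all}$ by restricting the inner maximum to $\rho\in\{\mu,d_\pi\}$.

Unless stated otherwise, our results hold for either definition. In all our hard instances, $\mu=d_{\pi_b}$ for a behavior policy $\pi_b\in\Pi$. In that case $\epsilon_{\rm all}^2$ is exactly the smallest valid $\varepsilon_{\mathcal Q}$ in Assumption 1 of Zhou and Qu.

**Definition 3.2 (Coverage).** A policy $\pi\in\Pi$ has *coverage at most $C$* if $d_\pi=\tau_\pi\mu$ for some $\tau_\pi\in\Omega$ with $\|\tau_\pi\|_\mu\le C$. Necessarily $C\ge1$.

We distinguish three kinds of learners, all of which may use internal randomness. A *selector* returns a member of $\Pi$. A *lottery learner* returns a distribution on $\Pi$, whose return is the corresponding average of returns. An *unrestricted learner* returns any policy, possibly history dependent.

A *scenario* is a pair $z=(C,\epsilon)\in(1,\infty)\times[0,\infty)$. Let $\mathcal D$ be any nonempty set of scenarios. We call a function $R:\mathcal D\to\mathbb R$ a *profile*. A problem has *size at most $M$* if $(1-\gamma)^{-1}$, $V$, $B$, $|\mathcal A|$, $|\mathcal Q|$ and $|\Pi|$ are all at most $M$. The number of states is unrestricted.

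**Definition 3.3 (Attainable profile).** A learner *attains* $R$ if, for every $M$ and every $\xi>0$,

$$
\sup\ \Pr\{\operatorname{Gap}(\pi,\hat\pi)>R(C,\epsilon)+\xi\}\longrightarrow0\qquad(n\to\infty).
$$

The supremum is over $(C,\epsilon)\in\mathcal D$, problems of size at most $M$ with model error at most $\epsilon$, and comparators $\pi$ with coverage at most $C$.

The definition allows arbitrarily slow convergence and arbitrary dependence on $M$. Our lower bounds therefore apply to every guarantee whose statistical term vanishes uniformly in the number of states.

## 4 Stackelberg Policy Learning with a Tuning Curve

We replace the scalar penalty parameter by a function.

**Definition 4.1 (Tuning curve).** A *tuning curve* is a nondecreasing function $e:[1,\infty)\to[0,\infty]$. Its penalty is $f(c)=\int_1^ce(t)\,dt$ for $c\ge1$, and $f(c)=0$ for $c<1$.

The value $e(c)$ is the gain in estimated return that the learner demands for each additional unit of weight norm. Both algorithms use the weighted estimate

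$$
\ell(\pi,q,\tau)=(1-\gamma)q(s^0,\pi)+\mathbb E_n[\tau\Delta_q^\pi].
$$

**Algorithm 1 (Fixed penalty).** Return the leader's solution of the game

$$
\max_{\pi\in\Pi}\ \min_{q\in\mathcal Q}\ \mathcal L_f(\pi,q),\qquad
\mathcal L_f(\pi,q)=\sup_{\tau\in\Omega}\{\ell(\pi,q,\tau)-f(\|\tau\|_n)\}.
$$

Unlike the leader of Zhou and Qu, this leader keeps the penalty in its objective. The second algorithm solves the game at each weight radius and penalizes only the *average* radius of a lottery.

**Algorithm 2 (Two-policy lottery).**

1. For $c\in[1,B]$, let $\pi_c$ be a maximizer in
$$U(c)=\max_{\pi\in\Pi}\ \min_{q\in\mathcal Q}\ \sup_{\tau\in\Omega,\ \|\tau\|_n\le c}\ell(\pi,q,\tau).$$
2. Let $\bar U$ be the least concave majorant of $U$, and let $\bar c$ maximize $\bar U-f$ on $[1,B]$.
3. Write $(\bar c,\bar U(\bar c))=p\,(c_1,U(c_1))+(1-p)(c_2,U(c_2))$ with $p\in[0,1]$.
4. Return the lottery that gives weight $p$ to $\pi_{c_1}$ and $1-p$ to $\pi_{c_2}$.

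Step 2 finds where the slope of $\bar U$ crosses the tuning curve. Neither algorithm uses $C$ or $\epsilon$.

## 5 Main Results

### 5.1 Regret Analysis

Using oriented integrals and the convention $0\cdot\infty=0$, define

$$
\operatorname{Area}_e(C,\epsilon)=\sup_{c\ge1}\int_c^C(e(t)-\epsilon)\,dt,\qquad
\operatorname{Rect}_e(C,\epsilon)=\sup_{c\ge1}\,(C-c)(e(c)-\epsilon).
$$

The curve and the horizontal and vertical lines through $(C,\epsilon)$ enclose a region of the half-plane $c\geq1$. The first quantity is its area. The second is the area of the largest axis-parallel rectangle inside it.

**Theorem 5.1 (Regret bounds).** *Fix a tuning curve $e$ and $\delta\in(0,1)$, and let*

$$
\eta_n=2B^2V\,\frac{1+\sqrt{2\log(2|\mathcal Q||\Pi|/\delta)}}{\sqrt n}.
$$

*Suppose that the model error is at most $\epsilon$. With probability at least $1-\delta$, simultaneously for all $C\ge1$ and all $\pi$ with coverage at most $C$,*

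$$
\begin{aligned}
\operatorname{Gap}(\pi,\hat\pi)&\le(C+1)\epsilon+\operatorname{Area}_e(C,\epsilon)+2\eta_n&&\text{for Algorithm 1},\\
\operatorname{Gap}(\pi,\hat\pi)&\le(C+1)\epsilon+\operatorname{Rect}_e(C,\epsilon)+2\eta_n&&\text{for Algorithm 2}.
\end{aligned}
$$

For example, $e(c)=(c+1)/(2\lambda)$ gives a quadratic penalty. When $\lambda\epsilon\ge1$,

$$
\operatorname{Area}_e=\frac{(C+1-2\lambda\epsilon)^2}{4\lambda},\qquad
\operatorname{Rect}_e=\frac{(C+1-2\lambda\epsilon)^2}{8\lambda}. \tag{3}
$$

Algorithm 1 then has the familiar profile $(C+1)^2/(4\lambda)+\lambda\epsilon^2$. Algorithm 2 halves its excess over $(C+1)\epsilon$ at all these points simultaneously.

### 5.2 The Exact Frontier

For a profile $R$, define its *excess* by $X(C,\epsilon)=R(C,\epsilon)-(C+1)\epsilon$. The next two theorems show that Theorem 5.1 accounts for every attainable guarantee. They require no regularity of $\mathcal D$ or $R$.

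**Theorem 5.2 (Selectors).** *The following are equivalent.*

1. *Some selector attains $R$.*
2. *For every finite list $z_i=(C_i,\epsilon_i)\in\mathcal D$, $i=1,\dots,k$, with $C_{k+1}=C_1$,*
$$\sum_{i=1}^kX(z_i)\ge\sum_{i=1}^k(C_{i+1}-C_i)\epsilon_i. \tag{4}$$
3. *There is a tuning curve $e$ with $X\ge\operatorname{Area}_e$ on $\mathcal D$.*

This answers the tuning question for guarantees expressed through coverage and model error. A selector may use validation data, estimated residuals or unlimited computation. Whatever profile it attains, Algorithm 1 attains the same profile with a penalty chosen in advance.

The quadratic profile in particular cannot be lowered by a selector at any point of $(1,\infty)\times(1/\lambda,\infty)$ without being raised at another. Indeed, by (3), the pair $(C,\epsilon)$ and $(2\lambda\epsilon-1,(C+1)/(2\lambda))$ gives equality in (4).

**Theorem 5.3 (Lotteries).** *The following are equivalent.*

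1. *Some lottery learner attains $R$.*
2. *$X\ge0$, and for all $(C,\epsilon),(C',\epsilon')\in\mathcal D$ with $C<C'$ and $\epsilon>\epsilon'$,*
$$\sqrt{X(C,\epsilon)}+\sqrt{X(C',\epsilon')}\ge\sqrt{(C'-C)(\epsilon-\epsilon')}. \tag{5}$$
3. *There is a tuning curve $e$ with $X\ge\operatorname{Rect}_e$ on $\mathcal D$.*

Taking $\mathcal D$ to be one point shows that $(C+1)\epsilon$ is the optimal tuned regret for both kinds of learner. By (5) and the rearrangement inequality in (4), it is attainable throughout $\mathcal D$ exactly when $\mathcal D$ contains no pair with $C<C'$ and $\epsilon>\epsilon'$. The excluded case is the one an automatic rule is meant to handle: competing with thinly covered policies when the model is good, and with well-covered policies when it is poor.

Leaving the policy class does not remove this obstruction.

**Theorem 5.4 (Unrestricted learners).** *Suppose that an unrestricted learner attains $R$. If model error means $\epsilon_{\rm own}$, then Algorithm 2 attains $R$ for some tuning curve. Under either definition, Algorithm 1 attains $4R$ for some tuning curve.*

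### 5.3 A Case Study: The Price of Adaptation

**Corollary 5.5.** *Let $\mathcal D=[C_0,C_1]\times[\epsilon_0,\epsilon_1]$ with $C_0>1$ and $\epsilon_0>0$. Set $a=(C_1+1)/(C_0+1)$ and $b=\epsilon_1/\epsilon_0$. The smallest $K$ for which $K(C+1)\epsilon$ is attainable is*

$$
K_{\rm sel}=1+\frac{(a-1)(b-1)}{a+b},\qquad
K_{\rm lot}=1+\frac{(a-1)(b-1)}{(\sqrt a+\sqrt b)^2}
$$

*for selectors and lottery learners, respectively.*

Knowing either quantity makes adaptation to the other free. In general, both ratios lie between $\min\{a,b\}/4$ and $\min\{a,b\}$. For $a=b=100$, they are about $50$ and $25.5$.

The instances that give the exact constants have discount factors close to one and large reward ranges. The next theorem shows that the obstruction needs neither feature.

**Theorem 5.6 (Best effort versus safe improvement).** *Let $C\ge2$, $\epsilon\ge0$ and $n\ge1$, and fix an unrestricted learner. There are two problems $\mathsf A$ and $\mathsf B$ with $\gamma=1/2$, rewards in $[0,1]$, $|\mathcal A|=2$, $|\mathcal Q|\le2$, $\Pi=\{\pi_b,\pi_1\}$ and $B=\sqrt2C^2$, with the following properties. In $\mathsf A$, realizability is exact and $\pi_1$ has coverage at most $C$. In $\mathsf B$, $\epsilon_{\rm all}\le\epsilon$ and $\pi_b$ has coverage one. Moreover,*

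$$
\mathbb E_{\mathsf A}\operatorname{Gap}(\pi_1,\hat\pi)+\mathbb E_{\mathsf B}\operatorname{Gap}(\pi_b,\hat\pi)\ge\frac{\min\{C\epsilon,1\}}{20}.
$$

Suppose that a learner's regret against covered policies vanishes uniformly under realizability. Then it must lose order $\min\{\sqrt{B\varepsilon_{\mathcal Q}},1\}$ against the behavior policy on some misspecified problem. Hence the second term of (1) is unimprovable, even for a comparator with perfect coverage.

Conversely, every density ratio in $\Omega$ satisfies $\|\tau_\pi\|_\mu^2=\mathbb E_{d_\pi}\tau_\pi\le B$. Take $e=0$ on $[1,\sqrt B]$ and $e=\infty$ afterwards. Theorem 5.1 then gives the matching bound $(\sqrt B+1)\epsilon+2\eta_n$.

**Remark 5.7.** The original game does not attain (1) under misspecification with its prescribed $\lambda\to\infty$. Take one state, $\gamma=0$, two actions with rewards $(1/2,0)$, and data on the first action only. Let $\Pi$ consist of the two actions, let $\Omega$ consist of the constants of magnitude at most one, and let $\mathcal Q=\{(1/2,1),(1/2-\epsilon,0)\}$ with $0<\epsilon\le1/2$. Then $\varepsilon_{\mathcal Q}\le\epsilon^2$. The original follower minimizes $q(s^0,\pi)+\lambda\sup_\tau(\mathbb E_\mu[\tau\Delta_q^\pi])^2$. Once $\lambda\epsilon^2>1$, it answers the second action with the first critic. The leader, which maximizes the follower's $q(s^0,\pi)$, selects that action and has regret $1/2$.

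## 6 Conclusion

We have characterized the attainable trade-offs between coverage and model error in batch policy learning. Fixed convex penalties match every selection rule. Lotteries improve on them, and two policies always suffice.

Three limitations remain. The lower bounds concern independent transitions, and linked trajectories would reveal more about our instances. For unrestricted learners under $\epsilon_{\rm all}$, we determine the frontier only within a factor of four. Finally, the upper bounds assume that the games are solved globally, and we have not optimized the dependence of $\eta_n$ on $B$.

## Appendix

### A. Proof of Theorem 5.1

**Lemma A.1.** *With probability at least $1-\delta$, the following hold.*

(a) *Each $\pi\in\Pi$ has a critic $q_\pi$ such that $\ell(\pi,q_\pi,\tau)\le\bar J(\pi)+(c+1)\epsilon+\eta_n$ for all $c\ge1$ and all $\tau\in\Omega$ with $\|\tau\|_n\le c$.*

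(b) *If $\pi$ has coverage at most $C$, then some $\tilde\tau\in\Omega$ with $\|\tilde\tau\|_n\le C$ satisfies $\ell(\pi,q,\tilde\tau)\ge\bar J(\pi)-\eta_n$ for all $q\in\mathcal Q$.*

*Proof.* Let $\alpha=\eta_n/(2B^2V)$. Consider $n$ i.i.d. vectors of norm at most one in a Hilbert space. The distance of their average from its mean has expectation at most $n^{-1/2}$. By McDiarmid's inequality, it exceeds $\alpha$ with probability at most $\delta/(2|\mathcal Q||\Pi|)$.

Let $\phi$ be the kernel feature map. Apply this bound to $\Delta_q^\pi\phi/V$ for each pair $(\pi,q)$, and to $\phi\otimes\phi$. With probability at least $1-\delta$, for all $\pi$, $q$ and $\tau\in\Omega$,

$$
|(\mathbb E_n-\mathbb E)[\tau\Delta_q^\pi]|\le BV\alpha,\qquad
\big|\|\tau\|_n^2-\|\tau\|_\mu^2\big|\le B^2\alpha.
$$

In particular, if one of the two norms of $\tau$ is at most $c\ge1$, then the other is at most $c+B^2\alpha$.

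For (a), take $q_\pi$ from Definition 3.1. Its residual has norm at most $\min\{\epsilon,V\}$ under both $\mu$ and $d_\pi$. By (2), $(1-\gamma)q_\pi(s^0,\pi)\le\bar J(\pi)+\epsilon$. By Cauchy–Schwarz,

$$
\mathbb E_n[\tau\Delta_{q_\pi}^\pi]\le c\epsilon+B^2V\alpha+BV\alpha\le c\epsilon+\eta_n.
$$

For (b), take $\tilde\tau=\tau_\pi/(1+B^2\alpha)$, whose empirical norm is at most $C$. By (2), the population value of $\ell(\pi,q,\tau_\pi)$ is $\bar J(\pi)$. Since $|\mathbb E[\tau_\pi\Delta_q^\pi]|\le V$, rescaling changes this value by at most $B^2V\alpha$. Sampling changes it by at most $BV\alpha$. ∎

We work on the event of the lemma.

**Algorithm 1.** We may assume $f(C)<\infty$, since otherwise the area is infinite. Lemma A.1 and the leader's optimality give

$$
\bar J(\pi)-f(C)-\eta_n\le\min_q\mathcal L_f(\pi,q)\le\min_q\mathcal L_f(\hat\pi,q)
\le\bar J(\hat\pi)+\sup_{c\ge1}\{(c+1)\epsilon-f(c)\}+\eta_n.
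$$

The claim follows from the identity

$$
f(C)-f(c)+(c+1)\epsilon=(C+1)\epsilon+\int_c^C(e(t)-\epsilon)\,dt.
$$

**Algorithm 2.** We first check that it is well defined. For fixed $(\pi,q)$, let $H(c)=\sup\{\mathbb E_n[\tau\Delta_q^\pi]:\tau\in\Omega,\ \|\tau\|_n\le c\}$. Rescaling gives $H(c)\le H(c')\le(c'/c)H(c)$ for $c\le c'$. So $U$ is continuous and nondecreasing. Its defining formula is constant for $c\ge B$, and we extend $U$ and $\bar U$ by that constant. The extended $\bar U$ is continuous and concave.

The penalty $f$ is lower semicontinuous and nondecreasing. Hence $\bar c$ exists, satisfies $f(\bar c)<\infty$, and maximizes $\bar U-f$ on all of $[1,\infty)$. Step 3 is possible because a boundary point of the convex hull of a compact planar set is a convex combination of two points of that set.

By Lemma A.1, $\bar J(\pi)\le U(C)+\eta_n$ and $\bar J(\pi_c)\ge U(c)-(c+1)\epsilon-\eta_n$. Averaging the latter over the lottery gives

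$$
\operatorname{Gap}(\pi,\hat\pi)\le\bar U(C)-\bar U(\bar c)+(\bar c+1)\epsilon+2\eta_n. \tag{6}
$$

If $C=\bar c$, we are done. Otherwise, let $\sigma=(\bar U(C)-\bar U(\bar c))/(C-\bar c)$. For $c$ strictly between $\bar c$ and $C$,

$$
\sigma(c-\bar c)\le\bar U(c)-\bar U(\bar c)\le f(c)-f(\bar c)\le e(c)(c-\bar c).
$$

The three inequalities use concavity of $\bar U$, optimality of $\bar c$ and monotonicity of $e$, in that order. Since $c-\bar c$ and $C-c$ have the same sign,

$$
(C-c)(\sigma-\epsilon)\le(C-c)(e(c)-\epsilon)\le\operatorname{Rect}_e(C,\epsilon).
$$

Let $c\to\bar c$. The right side of (6) equals $(C+1)\epsilon+(C-\bar c)(\sigma-\epsilon)+2\eta_n$, which proves the claim. ∎

### B. The Hard Instances

Some states will carry an index $u\in[S]$. A hidden map $h$ assigns each index a label. The *visible part* of a state or transition is what remains when the index is erased.

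**Lemma B.1.** *Let $h:[S]\to[N]$ be uniformly random among maps with classes of equal size $S/N\ge n$. Given $h$, draw $n$ i.i.d. transitions, each involving at most one distinct index. Suppose that the joint law of the visible part and the label does not depend on $h$, and that given these, the index is uniform in its class. Then the law of the data is within total variation $n^2N/S$ of a law determined by $S$, $n$ and the law of the visible part.*

*Proof.* Draw the visible parts and labels first, and then the indices. Drawing the indices without replacement changes the law by at most the collision probability, which is at most $n^2N/S$. After this change, the symmetry of $h$ makes the indices a uniformly random tuple of distinct elements of $[S]$, whatever the labels are. ∎

The next lemma builds $k$ indistinguishable worlds. In world $i$, policy $\pi_i$ has the return that it appears to have. Every other $\pi_j$ falls short of its apparent return by almost $(C_j+1)\epsilon_i$.

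**Lemma B.2.** *Fix $k\ge2$ scenarios $(C_i,\epsilon_i)$, not necessarily distinct, reals $v_1,\dots,v_k$, and $\xi>0$. In each of two versions, called private and common, there is an $M$ with the following property. For every $n$, there are $k$ random problems, called worlds, of size at most $M$. They share nonrandom $\mathcal S,\mathcal A,\gamma,r,\mathcal Q,\Omega$, $\Pi=\{\pi_b,\pi_1,\dots,\pi_k\}$ and $\mu=d_{\pi_b}$. In world $i$:*

(a) *The law of the data is within total variation $1/n$ of a law that does not depend on $i$.*

(b) *The policy $\pi_i$ has coverage at most $C_i$.*

(c) *We have $\epsilon_{\rm own}\le\epsilon_i$. In the private version, or if $k=2$, we also have $\epsilon_{\rm all}\le\epsilon_i$.*

(d) *The returns $\bar J_i$ of policies in $\Pi$ are nonrandom, $\pi_b$ is no better than any of $\pi_1,\dots,\pi_k$, and*

$$
\bar J_i(\pi_i)=v_i,\qquad \bar J_i(\pi_j)\le v_j-(C_j+1)\epsilon_i+\xi\quad(j\ne i).
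$$

(e) *In the common version, every policy has a nonrandom return and is no better than some lottery on $\pi_1,\dots,\pi_k$ that does not depend on $i$.*

*Proof.* We allow negative rewards and critics. At the end, add a large constant to the rewards and that constant divided by $1-\gamma$ to the critics, and take $\bar R$ large. This changes no residual or gap. It shifts all the $v_i$ equally, which is immaterial, so (d) is to be read up to this common shift.

**Parameters.** We will choose $c_j\in(1,C_j)$ close to $C_j$, then an integer $N>k$ large, and then $\gamma$ close to one. Set

$$
\kappa=\frac2{\sqrt{N-1}},\qquad
\beta=\frac1{2N\sum_jc_j^2},\qquad
\theta=(1-\gamma)^2,\qquad
m=\frac{\gamma(1-\gamma)}{1-\gamma+\gamma\theta}.
$$

Note that $m\to1$ as $\gamma\to1$. Also set $G=1+\max_{i,j}(C_j+1)\epsilon_i$ and $L=kG(1-\gamma)/(\gamma\theta)$.

**States and policies.** The states are $s^0$, a *pool* of states $(x,u)\in\{0,1\}^k\times[S]$, and $2k$ absorbing *exits* $\pm1,\dots,\pm k$. The actions are $0,\dots,k$. All actions have the same effect in the pool, where every policy in $\Pi$ plays $0$. Outside the pool, $\pi_j$ plays $j$, while $\pi_b$ plays each $j\ge1$ with probability $\beta$ and plays $0$ otherwise.

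**Rewards.** Action $a$ at $s^0$ earns $v_a/(1-\gamma)$, where $v_0$ is chosen below. Pool rewards are zero. In the private version, exit $\pm j$ pays $\pm L$ for action $j$ and zero for other actions. In the common version, it pays $\pm L$ for every action.

**Transitions in world $i$.** Draw $h$ as in Lemma B.1. Let $\nu$ be the pool distribution under which $u$ is uniform and $x_j\sim\mathrm{Bernoulli}(c_j^{-2})$, all independently. Action $a$ at $s^0$ enters the pool with distribution $\nu_a$, where

$$
\nu_i=\nu(\cdot\mid x_i=1),\qquad
\nu_j=\nu(\cdot\mid x_j=1,\ h(u)=j)\quad(j\ne0,i),\qquad
\nu_0=\frac{\nu-\beta\sum_{j\ge1}\nu_j}{1-k\beta}.
$$

Since $\nu_j\le Nc_j^2\nu$, the measure $\nu_0$ is a probability distribution. The behavior policy enters the pool with distribution $\nu$.

Let $\tilde\epsilon=\epsilon_i/(1+k\kappa)$. Define $g_i=0$ and

$$
g_j(x,u)=-\tilde\epsilon\,(c_j+1)\,x_j\,\frac{N\mathbf 1\{h(u)=j\}-1}{N-1}\qquad(j\ne i).
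$$

Then $|g_j|\le G$. A pool state stays where it is with probability $1-\theta$. It moves to exit $\pm j$ with probability $\theta(1\pm g_j(x,u)/G)/(2k)$. The total exit probability is the same at every pool state, so each policy's pool occupancy is $m$ times its entry distribution.

**Proof of (a).** For each $x$, the function $g_j$ averages to zero over $u$. So the exits are equally likely under $\pi_b$, even given $x$, and $\mu$ depends on neither $i$ nor $h$. The $x$-marginal of each $\nu_a$ is also independent of $i$ and $h$. Hence the visible part of a transition has the same law in all worlds. The transition probabilities depend on an index only through its label. Lemma B.1 applies, and we take $S$ to be a multiple of $N$ with $S\ge Nn^3$.

**Proof of (b).** Under $\nu_i$, the index is uniform and independent of $x$, so the exits are equally likely under $\pi_i$ too. Its density ratio is $c_i^2x_i$ in the pool and $\mathbf 1\{a=i\}/\beta$ elsewhere. Thus

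$$
\|\tau_{\pi_i}\|_\mu^2=\mathbb E_{d_{\pi_i}}\tau_{\pi_i}=mc_i^2+(1-m)/\beta\le C_i^2
$$

when $\gamma$ is close enough to one. Let the kernel indicate equality of visible state–action pairs. The $k$ density ratios are functions of these pairs, so they lie in a ball whose radius $B$ does not depend on $S$.

**Proof of (c).** Fix $j\neq i$. Under $\nu$, and under each $\nu_a$ with $a\ne0,j$, the coordinate $x_j$ is $\mathrm{Bernoulli}(c_j^{-2})$ and independent of the label. Under these distributions, the fraction in $g_j$ has second moment at most $1/(N-1)$. Therefore

$$
\|c_jx_j\|=1\quad\text{and}\quad\|g_j\|\le\kappa\tilde\epsilon\qquad\text{under }\nu\text{ and under }\nu_a,\ a\ne0,j. \tag{7}
$$

Let $\varphi_j=\tilde\epsilon c_jx_j+g_j$. On the support of $\nu_j$, we have $g_j=-(c_j+1)\tilde\epsilon$ and $\varphi_j=-\tilde\epsilon$. Together with (7), this gives

$$
\|\varphi_j\|\le(1+\kappa)\tilde\epsilon\qquad\text{under each of }\nu,\nu_1,\dots,\nu_k. \tag{8}
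$$

For $\pi\in\Pi$ and a function $\psi(x)$, define a critic $q_{\pi,\psi}$ as follows. At the exits, it is the true $q^\pi$. In the pool, it equals $-\psi(x)/(1-\gamma+\gamma\theta)$. At $s^0$, it is the Bellman backup of its pool values. This critic does not depend on $h$. Its residual vanishes outside the pool. By the choice of $L$, its residual in the pool is $\psi+g^\pi$, where

$$
g^{\pi_j}=g_j,\quad g^{\pi_b}=\beta\sum_jg_j\quad\text{(private)},\qquad\quad
g^\pi=\sum_jg_j\quad\text{(common)}.
$$

Let $\mathcal Q$ contain these critics for every $\pi\in\Pi$, for $\psi=0$, and for $\psi=\epsilon_{i'}c_jx_j/(1+k\kappa)$ with $i',j\in[k]$. There are three cases.

- *Private version.* For $\pi_j$ with $j\ne i$, take $\psi=\tilde\epsilon c_jx_j$. The residual is $\varphi_j$, and (8) applies. For $\pi_i$, taking $\psi=0$ gives residual zero. For $\pi_b$, taking $\psi=0$ gives a residual bounded by $\beta\sum_j(c_j+1)\tilde\epsilon\le\epsilon_i$. So $\epsilon_{\rm all}\le\epsilon_i$.
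- *Common version.* For $\pi_j$ with $j\ne i$, the same choice gives residual $\varphi_j+\sum_{a\ne j}g_a$. By (7) and (8), its norm under $\nu$ and $\nu_j$ is at most $(1+k\kappa)\tilde\epsilon=\epsilon_i$. For $\pi_i$ and $\pi_b$, take $\psi=0$. By (7), the residual has norm at most $k\kappa\tilde\epsilon$ under $\nu$ and $\nu_i$. So $\epsilon_{\rm own}\le\epsilon_i$.
- *Common version with $k=2$.* There is only one $j\ne i$. Taking $\psi=\tilde\epsilon c_jx_j$ gives residual $\varphi_j$ for every policy. By (8), $\epsilon_{\rm all}\le\epsilon_i$.

**Proof of (d) and (e).** Apply (2) to $q_{\pi_j,0}$ to get

$$
\bar J_i(\pi_j)=v_j+m\,\mathbb E_{\nu_j}[g^{\pi_j}].
$$

The expectation is zero for $j=i$. For $j\ne i$, it is at most $-(c_j+1)\tilde\epsilon+k\kappa\tilde\epsilon$ by (7). Choosing the parameters in the stated order gives the inequality in (d).

Since $\mathbb E_\nu g_j=0$, the return of $\pi_b$ is $(1-k\beta)v_0+\beta\sum_{j\geq1}v_j$. In the common version, only the first action of a policy matters, its return does not depend on $h$, and action $0$ has return at most $v_0+kG$. Choose $v_0$ so negative that both quantities lie below every $\bar J_i(\pi_j)$. This completes (d). It also gives (e): replace an initial action $0$ by action $1$.

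Only $S$ depends on $n$, so the size of the problems is bounded independently of $n$. ∎

### C. Proofs of Theorems 5.2–5.4

In Theorems 5.2 and 5.3, statement 3 implies statement 1 by Theorem 5.1 with $\delta=1/(n+1)$.

**Theorem 5.2, 1 ⇒ 2.** Condition (4) is equivalent to $\sum_iR(z_i)\ge\sum_i(C_{i+1}+1)\epsilon_i$. Suppose that it fails. Repeating the list if necessary, assume $k\ge2$, and let

$$
\zeta=\frac1k\sum_i\{(C_{i+1}+1)\epsilon_i-R(z_i)\}>0.
$$

Choose $v_1,\dots,v_k$, indexed cyclically, so that

$$
v_i-v_{i+1}=R(z_i)+\zeta-(C_{i+1}+1)\epsilon_i.
$$

This is possible because the right sides sum to zero. Apply the private version of Lemma B.2 with $\xi=\zeta/2$. In world $i$, both $\pi_{i+1}$ and $\pi_b$ have gap at least $R(z_i)+\zeta/2$ against $\pi_i$.

The $k$ events $\{\hat\pi\in\{\pi_{i+1},\pi_b\}\}$ cover all outputs of a selector. Under the law in Lemma B.2(a), one of them has probability at least $1/k$. In some realization of the corresponding world, it has probability at least $1/k-1/n$. This holds for every $n$ with the same $M$, contradicting Definition 3.3.

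**Theorem 5.2, 2 ⇒ 3.** Fix $z_0=(C_0,\epsilon_0)\in\mathcal D$. For $c\ge1$, let

$$
F(c)=\sup\sum_{i=0}^k\{(C_{i+1}-C_i)\epsilon_i-X(z_i)\}.
$$

The supremum is over $k\ge0$ and $z_1,\dots,z_k\in\mathcal D$, with $C_{k+1}=c$. As a supremum of nondecreasing affine functions, $F$ is convex, nondecreasing and lower semicontinuous. Condition (4) gives $F(C_0)\le0$. Appending a scenario $z=(C,\epsilon)\in\mathcal D$ to a list gives

$$
F(c)\ge F(C)+(c-C)\epsilon-X(z). \tag{9}
$$

Taking $c=C_0$ shows that $F(C)$ is finite, and hence so is $F(1)$.

Let $e$ be the right derivative of $F$. If $F$ is finite only on a bounded interval, set $e=\infty$ from its right endpoint onwards. Then $e$ is a tuning curve and $F(c)-F(1)=\int_1^ce$. Inequality (9) becomes $X(z)\ge\int_c^C(e(t)-\epsilon)\,dt$ for every $c\geq1$. ∎

**Theorem 5.3, 1 ⇒ 2.** Take $z=(C,\epsilon)$ and $z'=(C',\epsilon')$ in $\mathcal D$, and a rational $t\in(0,1)$. Form a list of $k$ scenarios in which a fraction $t$ equal $z$ and the rest equal $z'$. Let $\bar C$ and $\bar\epsilon$ be the averages over the list. Apply the private version of Lemma B.2 with $v_j=(C_j+1)\bar\epsilon$. Then, for every $j$,

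$$
\frac1k\sum_i\{\bar J_i(\pi_i)-\bar J_i(\pi_j)\}
\ge(\bar C+1)\bar\epsilon-\frac{\max_l(C_l+1)\epsilon_l}{k}-\xi. \tag{10}
$$

The same bound holds with $\pi_b$, and hence any lottery, in place of $\pi_j$.

Gaps are bounded independently of $n$. So a learner that attains $R$ has expected gap at most $R(z_i)+o(1)$ in world $i$. By Lemma B.2(a), this remains true if the data are drawn from the shared law. Average (10) under that law. Letting $n\to\infty$, then $\xi\to0$ and then $k\to\infty$, we obtain

$$
tR(z)+(1-t)R(z')\ge(\bar C+1)\bar\epsilon.
$$

Equivalently,

$$
tX(z)+(1-t)X(z')\ge t(1-t)(C'-C)(\epsilon-\epsilon').
$$

Taking $z=z'$ gives $X\ge0$. Dividing by $t(1-t)$ and taking the infimum over $t$ gives (5).

**Theorem 5.3, 2 ⇒ 3.** Define

$$
e(c)=\max\Big\{0,\ \sup_{(C,\epsilon)\in\mathcal D,\ C<c}\Big(\epsilon-\frac{X(C,\epsilon)}{c-C}\Big)\Big\}.
$$

This is nondecreasing because $X\ge0$. Fix $z'=(C',\epsilon')\in\mathcal D$. We must show that $(C'-c)(e(c)-\epsilon')\le X(z')$ for all $c\geq1$. The case $c=C'$ is trivial, and the case $c>C'$ follows from the definition of $e$.

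Let $c<C'$. For any $z=(C,\epsilon)\in\mathcal D$ with $C<c$, Cauchy–Schwarz and (5) give

$$
\frac{X(z)}{c-C}+\frac{X(z')}{C'-c}\ge\frac{\big(\sqrt{X(z)}+\sqrt{X(z')}\big)^2}{C'-C}\ge\epsilon-\epsilon'.
$$

Hence $e(c)\le\epsilon'+X(z')/(C'-c)$, as required. ∎

**Theorem 5.4.** For the first claim, repeat the proof of 1 ⇒ 2 in Theorem 5.3 with the common version of Lemma B.2. By part (e), inequality (10) holds for every policy in place of $\pi_j$. So $R$ satisfies statement 2 of Theorem 5.3.

For the second claim, take any $z_1,z_2\in\mathcal D$. Use the common version with $k=2$, which is valid under either definition of model error. Set

$$
v_1-v_2=\tfrac12\{(C_1+1)\epsilon_2-(C_2+1)\epsilon_1\},\qquad
T=\tfrac12\{(C_1+1)\epsilon_2+(C_2+1)\epsilon_1\}.
$$

By (d) and (e), the gaps of any policy in the two worlds sum to at least $T-\xi$. Arguing as above gives

$$
R(z_1)+R(z_2)\ge T\ge\tfrac12(C_2+1)\epsilon_1.
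$$

Summing over consecutive pairs of a cycle gives $4\sum_iR(z_i)\ge\sum_i(C_{i+1}+1)\epsilon_i$. So $4R$ satisfies statement 2 of Theorem 5.2. ∎

### D. Proofs for Section 5.3

**Corollary 5.5.** Here $X=(K-1)(C+1)\epsilon$. For a pair of scenarios as in (5), set $x=(C'+1)/(C+1)\le a$ and $y=\epsilon/\epsilon'\le b$. Then (5) reads

$$
K-1\ge\frac{(x-1)(y-1)}{(\sqrt x+\sqrt y)^2}.
$$

The right side increases in both $x$ and $y$. This gives $K_{\rm lot}$.

For selectors, applying (4) to $(C_0,\epsilon_1)$ and $(C_1,\epsilon_0)$ gives $(K-1)(a+b)\ge(a-1)(b-1)$. For the converse, set $e_*=\epsilon_0\{1+a(b-1)/(a+b)\}$. Let $e$ equal $0$ on $[1,C_0]$, $e_*$ on $(C_0,C_1]$, and $\infty$ afterwards. On $\mathcal D$,

$$
\operatorname{Area}_e(C,\epsilon)=\max\{(C-C_0)(e_*-\epsilon),\ (C_1-C)(\epsilon-e_*)\}.
$$

After division by $(C+1)\epsilon$, the two terms are at most $(1-1/a)(e_*/\epsilon_0-1)$ and $(a-1)(1-e_*/\epsilon_1)$. Both bounds equal $(a-1)(b-1)/(a+b)$. ∎

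**Theorem 5.6.** Let $\beta=C^{-2}\le1/4$, $\beta'=\beta/(1-\beta)$ and $t=\frac12\min\{C\epsilon,1\}$. The states are $s^0$, a pool $[S]$, and absorbing states $y_+,y_-,y_0$. The reward is $1/2$ at $s^0$ and in the pool. At the absorbing states, the rewards are

$$
r(y_+)=1,\qquad r(y_-)=0,\qquad r(y_0)=\frac12-\frac t{4(1-2\beta)}.
$$

Actions matter only at $s^0$. Action $1$ enters the pool. Action $0$ enters it with probability $\beta'$ and otherwise moves to $y_0$. At $s^0$, the policy $\pi_1$ plays $1$, and $\pi_b$ plays $1$ with probability $\beta$. Both play $0$ elsewhere, and $\mu=d_{\pi_b}$.

In problem $\mathsf A$, the pool is entered uniformly, and each pool state moves to $y_+$ or $y_-$ with equal probability. In problem $\mathsf B$, the pool has a random balanced labelling $h:[S]\to\{\pm1\}$. Action $1$ enters uniformly on $\{h=-1\}$, and action $0$ enters uniformly on $\{h=1\}$. State $u$ moves to $y_+$ with probability $1/2+t\,h(u)$, and otherwise to $y_-$.

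Under $\pi_b$, the pool distribution is uniform in both problems, and the visible parts of the transitions have the same law. By Lemma B.1, the total variation between the two data laws tends to zero as $S\to\infty$.

*Coverage.* In $\mathsf A$, the density ratio $\tau$ of $\pi_1$ is at most $1/\beta$, so $\|\tau\|_\mu\le C$. Use the kernel $\frac12(1+\beta^2\tau\otimes\tau)$ in both problems. It is bounded by one, and its ball of radius $\sqrt2C^2$ contains $\tau$ and the constant $1$.

*Model error.* All policies in $\mathsf A$ have the same $q$-function, which we put in $\mathcal Q$. We also include the $q$-function of the MDP in which every pool state moves to $y_+$ with probability $1/2-t$. In $\mathsf B$, this critic has residual $2t$ on $\{h=1\}$ and zero elsewhere. That set has occupancy at most $\beta'/4$ under every policy. Hence $\epsilon_{\rm all}^2\le t^2\beta'\le\epsilon^2/3$.

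*Regret.* The returns are

$$
\bar J_{\mathsf A}(\pi_1)=\frac12,\qquad
\bar J_{\mathsf B}(\pi_1)=\frac12-\frac t4,\qquad
\bar J_{\mathsf A}(\pi_b)=\bar J_{\mathsf B}(\pi_b)=\frac12-\frac t8.
$$

The sum $\bar J_{\mathsf A}+\bar J_{\mathsf B}$ is affine in the initial probability of action $1$. It equals $1-t/4$ at both $\pi_1$ and $\pi_b$, and therefore at every policy. So the two gaps in the theorem sum to $t/8$ for every fixed output. For $S$ large enough, their expectations sum to at least $t/10$ on average over $h$, and hence for some $h$. ∎

## References

Amortila, P., Cao, T., and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*.

Amortila, P., Jiang, N., and Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*.

Carmon, Y. and Hinder, O. (2024). The price of adaptivity in stochastic convex optimization. *COLT*.

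Fitzpatrick, S. (1988). Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, Australian National University*, 20.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*. arXiv:2111.10919.

Huang, A., Block, A., Liu, Q., Jiang, N., Krishnamurthy, A., and Foster, D. J. (2025). Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *ICML*.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*. arXiv:2403.17091.

Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.

Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.

Lee, J. N., Tucker, G., Nachum, O., and Dai, B. (2022). Model selection in batch policy optimization. *ICML*.

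Martínez-Legaz, J.-E. and Svaiter, B. F. (2008). Minimal convex functions bounded below by the duality product. *Proceedings of the American Mathematical Society*, 136.

Nachum, O., Dai, B., Kostrikov, I., Chow, Y., Li, L., and Schuurmans, D. (2019). AlgaeDICE: Policy gradient from arbitrary experience. arXiv:1912.02074.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17.

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

Zhan, W., Huang, B., Huang, A., Jiang, N., and Lee, J. D. (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT*.

Zhou, W. and Qu, A. (2023). Stackelberg batch policy learning. arXiv:2309.16188.

Zhu, H., Rashidinejad, P., and Jiao, J. (2023). Importance weighted actor-critic for optimal conservative offline reinforcement learning. *NeurIPS*.
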